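\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\bRad}{\overline{\mathfrak{R}}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\bt}{\mathbf{t}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Multi-class Learning at the Complexity of the True-class Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Data-dependent bounds for classification with $c$ classes measure the complexity of all $c$ scores at each of the $n$ training inputs. We show that only the $n$ scores of the \emph{observed} labels are needed. For an arbitrary class of score functions, we construct a learner that satisfies the classical binary margin bound, with the empirical entropy of the scalar class $(x,y)\mapsto h_y(x)$ as its only complexity term. The wrong-class scores may be arbitrarily complex, and $c$ does not appear. A similar bound holds for top-$k$ error, uniformly in $k$. For multinomial logistic loss and several other surrogates, a second learner has excess risk at most twice the Rademacher complexity of the same scalar class. For $\ell_{2,p}$ and Schatten-$p$ balls of radius $\Lambda$, with balanced classes and well-spread inputs, we determine the minimax rate to be $\Lambda c^{1/2-1/p}/\sqrt n$ for all $p\ge1$, up to a logarithm at $p=1$. For $p<2$ this improves the known bounds by a power of $c$. The minimum-norm multi-class SVM does not attain this rate: it can need $c^{2/p}$ examples where about $c$ suffice.

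\medskip
\textbf{Keywords}: Multi-class classification, Margin bounds, Covering numbers, Rademacher complexities, Improper learning.
\end{abstract}

\section{Introduction}

A multi-class predictor gives a score $h_j(x)$ to each of $c$ classes, and it is correct when the true class outscores the others. Its loss involves all $c$ scores, so it seems that a learning guarantee must control all of them. When $c$ is in the hundreds of thousands, almost all of these scores belong to classes that have nothing to do with the input.

A long line of work has lowered the price of this control from quadratic in $c$ to logarithmic. The last step is due to Lei, Dogan, Zhou and Kloft \cite{lei}. They consider linear scores with an arbitrary norm constraint, and losses with
$|\Psi_y(\bt)-\Psi_y(\bt')|\le L_1\|\bt-\bt'\|_2+L_2|t_y-t'_y|$.
Up to a confidence term, they bound the uniform deviation of the empirical risk by
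\begin{equation}\label{eq:lei}
2\sqrt\pi\,\big[L_1\,c\,\mathfrak G_{\widetilde S}+L_2\,\mathfrak G_{\widetilde S'}\big].
\end{equation}
Here $\mathfrak G_{\widetilde S}$ is the Gaussian complexity of the scores on all $nc$ pairs $(x_i,j)$, and $\mathfrak G_{\widetilde S'}$ is their Gaussian complexity on the $n$ observed pairs $(x_i,y_i)$. The first term is usually the dominant one. Their second bound, which uses covering numbers and gives the logarithmic dependency, also involves all $nc$ pairs.

We ask whether the pairs with wrong labels have to be paid for at all.

\subsection{Contributions in a Nutshell}

We show that the complexity in the second term of \eqref{eq:lei} is enough for learning. This holds for every class of score functions, linear or not, and for every distribution. It holds for classification error and top-$k$ error, measured against the best margin error in the class, and for the excess risk of several standard surrogates.

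Such a statement is false for empirical risk minimization (ERM), so we construct new learners. The gain can be polynomial in $c$. The bounds in \cite{lei} for $\ell_{2,p}$ and Schatten-$p$ norms have a phase transition at $p=2$, below which they stop improving. We show that on balanced, well-spread data this transition is real for ERM and absent from the minimax rate.

\section{Related Work and Contributions}

\subsection{Related Work}

\subsubsection{Related Work on Data-dependent Bounds}

Koltchinskii and Panchenko \cite{kp} prove a margin bound that is quadratic in $c$. Vector contraction \cite{lei15,maurer,cortes} gives $\sqrt c$ for the Frobenius ball, and \cite{lei} gives $\log^{3/2}(nc)$. Covering arguments for general classes are developed in \cite{fr,mlg,ak}. These are all uniform convergence bounds for the loss class, and they all depend on the wrong-class scores.

The trace norm was proposed in \cite{amit} as a way to share structure among classes. The bounds of \cite{lei} give it the same rate $\Lambda/\sqrt n$ as the Frobenius norm, so they show no benefit from sharing. Such a benefit is known in multi-task learning \cite{mp}, where the task index is part of the input, and in well-specified low-rank logistic models \cite{la}.

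\subsubsection{Related Work on Data-independent Bounds}

ERM can be far from optimal when there are many classes, and improper learners can be necessary \cite{dsbs,ds}. Distribution-free learnability is characterized by the DS dimension \cite{brukhim}; see \cite{pabbaraju} for the sample complexity. These are worst-case results about the class of label functions. Our bounds are evaluated on the observed labels, and can be small when that class cannot be learned from $n$ examples in the worst case (Proposition~\ref{prop:improper}).

\subsubsection{Sources of the Techniques}

For logistic-type losses the labels enter only through a mean feature vector. This fact is used in weakly supervised learning \cite{quadrianto,patrini}. Matching such means also underlies apprenticeship learning \cite{syed}, transductive aggregation \cite{bf} and minimax risk classifiers \cite{mazuelas}. These works are the closest to the batch step of Theorem~\ref{thm:split}. They rely on known dynamics, a given unlabeled test set, or a worst case over inputs. Adding the test input to the training objective is the device of the Vovk--Azoury--Warmuth forecaster \cite{vovk,aw}.

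We pass from batch prediction to high-probability bounds by the martingale argument of Aden-Ali et al.\ \cite{acsz}. Enumerating a cover and then validating is a familiar reduction \cite{hopkins}. Our top-$k$ rule uses the stable lotteries of Cheng et al.\ \cite{cheng} from social choice. Theorem~\ref{thm:affine} builds on the local-norm analysis of matrix multiplicative weights \cite{hks}, with a correction in the spirit of \cite{sl}.

\subsection{Contributions of this Paper}

\subsubsection{Margin Bounds by Covering Numbers}
Our main result, Theorem~\ref{thm:margin}, is a margin bound in terms of the true-class scores alone. It rests on a new structural result, Lemma~\ref{lem:structural}. Suppose that the members of a set of hypotheses nearly agree on the scores of the unknown true labels. Then, from the inputs alone, one can predict almost as well as the best member.

\subsubsection{Excess Risk Bounds by Rademacher Complexities}
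Theorem~\ref{thm:split} bounds excess surrogate risk by $2L$ times the Rademacher complexity of the true-class scores, where $L$ is a Lipschitz constant in that one score. It yields a bound on excess $0$-$1$ risk with no loss from calibration. This addresses a question raised in the conclusion of \cite{lei}.

\subsubsection{Minimax Rates and Separation from ERM}
We obtain matching upper and lower bounds for $\ell_{2,p}$ and Schatten-$p$ balls (Theorem~\ref{thm:minimax}), a one-pass algorithm for the trace norm (Theorem~\ref{thm:affine}), and a polynomial separation from the minimum-norm multi-class SVM, or MC-SVM (Theorem~\ref{thm:erm}).

\section{Main Results}

\subsection{Problem Setting}

The sample $S=(z_i)_{i=1}^n$, with $z_i=(x_i,y_i)$ and $n\geq4$, is drawn independently from a distribution $P$ on $\mathcal X\times\{1,\dots,c\}$. Let $H$ be any nonempty class of functions $h:\mathcal X\to\R^c$ with $\sup_{h\in H}\|h(x)\|_\infty<\infty$ for each $x$. Its class of \emph{true-class scores} is
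\[
H^\circ=\{h^\circ:h\in H\},\qquad h^\circ(x,y)=h_y(x).
\]
As usual, we assume measurability and the existence of the expectations we write.

For $1\le k<c$, let $\Delta_k$ be the convex hull of the indicator vectors of the $k$-subsets of $\{1,\dots,c\}$. A map $f:\mathcal X\to\Delta_k$ describes a randomized list of $k$ labels, and its error is $\err_k(f)=\E[1-f_y(x)]$. The case $k=1$ is ordinary classification. Write $t_{[j]}$ for the $j$-th largest entry of $\bt\in\R^c$, and for $\gamma>0$ put
\[
\rho^k_h(x,y)=h_y(x)-h(x)_{[k+1]},\qquad L_{k,\gamma}=\inf_{h\in H}P(\rho_h^k\le\gamma).
\]
We have $\rho_h^k>\gamma$ exactly when the true score exceeds the $k$-th largest wrong score by more than $\gamma$. Thus $L_{1,\gamma}$ is the usual best margin error.

\subsection{Notations}

For a real-valued class $G$ and independent random signs $\epsilon_i$, let
$\Rad_S(G)=\E_\epsilon\sup_{g\in G}\frac1n\sum_i\epsilon_ig(z_i)$.
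We write $\bRad_m(G)$ for its expectation over samples of size $m$, and $\mathcal N_\infty(\varepsilon,G,S)$ for the empirical $\ell_\infty$ covering number. The risk of $f:\mathcal X\to\R^c$ under a loss $\Psi$ is $\risk_\Psi(f)=\E\Psi_y(f(x))$. The letter $C$ denotes universal constants, and $\delta\in(0,1/2)$ is a confidence level.

For $W=(w_1,\dots,w_c)\in\R^{d\times c}$, the norm $\|W\|_{2,p}$ is the $\ell_p$-norm of $(\|w_j\|_2)_j$, and $\|W\|_{S_p}$ is the Schatten-$p$ norm. For $p\le2$ we have $\|W\|_{S_p}\le\|W\|_{2,p}$. The dual exponent of $p$ is $q$. For a norm $\tau$ with dual norm $\tau_*$, let $H_\tau=\{x\mapsto W^\top x:\tau(W)\le\Lambda\}$.

\subsection{Data-dependent Bounds by Covering Numbers}

We use covers that may miss a few points. This allows one theorem to be stated for both $\ell_\infty$ entropy and Rademacher complexity.

\begin{definition}[Trimmed entropy]
Let $r\ge1$ be an integer. An \emph{$(\varepsilon,r)$-cover} of $G$ on $S$ is a set of at most $2^r$ vectors in $\R^n$ such that, for every $g\in G$, some member $v$ satisfies $|g(z_i)-v_i|\le\varepsilon$ for all but at most $r$ indices $i$. Let $D_S(G,\varepsilon)$ be the least $r$ for which such a cover exists.
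\end{definition}

Covers restrict to subsamples, so $D_S$ cannot increase when points are removed.

\begin{proposition}\label{prop:entropy}
$D_S(G,\varepsilon)\le1+\min\big\{\log_2\mathcal N_\infty(\varepsilon,G,S),\ Cn\Rad_S(G)/\varepsilon\big\}$.
\end{proposition}

\begin{definition}[Coherence]
Fix $\gamma>0$. A set $V\subset H$ is \emph{$b$-coherent} on $z_1,\dots,z_s$ if, for each pair $h,g\in V$, we have $|h^\circ(z_i)-g^\circ(z_i)|\le\gamma/2$ for all but at most $b$ indices $i$.
\end{definition}

The exceptional indices may depend on the pair. Coherence says nothing about wrong labels, so two members of a coherent set may predict differently at every input.

\begin{lemma}[Structural Lemma]\label{lem:structural}
Let $\emptyset\ne V\subset H$, $b\ge1$, $\gamma>0$ and $1\le k<c$. From these and the inputs $x_1,\dots,x_s$ alone, one can construct $\mu^1,\dots,\mu^s\in\Delta_k$ with the following property. For every labeling $y_1,\dots,y_s$ on which $V$ is $b$-coherent and every $h\in V$, the set $A=\{i:\rho^k_h(z_i)>\gamma\}$ satisfies
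\[
\sum_{i\in A}(1-\mu^i_{y_i})\le
\begin{cases}
2b+3\sqrt{b\,(s-|A|)},& k=1,\\
b+2\sqrt{bs},& k\ge2.
\end{cases}
\]
\end{lemma}

\begin{theorem}[Margin bounds from true-class scores]\label{thm:margin}
For every $H,\gamma,k$ and $\delta$ there is a learner with the following property. For every $P$, with probability at least $1-\delta$, its output $\hat f$ satisfies
\[
\err_k(\hat f)\le
\begin{cases}
L_{1,\gamma}+C\sqrt{L_{1,\gamma}\,\kappa/n}+C\kappa/n,&k=1,\\
L_{k,\gamma}+C\sqrt{\kappa/n},&k\ge2,
\end{cases}
\]
where $\kappa=D_S(H^\circ,\gamma/12)+\log(1/\delta)$. In particular, $\kappa/n$ may be replaced by either of
\[
\frac{\log\mathcal N_\infty(\gamma/12,H^\circ,S)+\log(1/\delta)}{n}
\qquad\text{and}\qquad
\frac{\Rad_S(H^\circ)}{\gamma}+\frac{\log(1/\delta)}{n}.
\]
\end{theorem}

\begin{remark}
The bound has the form of the binary margin bound \cite{bartlett}. It involves neither $c$, nor $k$, nor the range of the scores. For $k=1$ its dependence on $D_S$ is optimal. Indeed, take $c=2$ and $H=\{\gamma(g,-g):g\in\{\pm1\}^{\mathcal X}\}$ with $|\mathcal X|=d$. Then $D_S\le d$, and the minimax excess error at noise level $L$ is of order $\sqrt{Ld/n}+d/n$ \cite[Chapter 14]{dgl}. The learner of Theorem~\ref{thm:margin} is not computationally efficient.
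\end{remark}

\subsection{Data-dependent Bounds by Rademacher Complexities}

For many surrogate losses a simpler learner is available.

\begin{definition}[Split loss]
A loss is \emph{$L$-split} if $\Psi_y(\bt)=\Phi(\bt)+\psi_y(t_y)$, where each $\psi_y:\R\to\R$ is $L$-Lipschitz and $\Phi:\R^c\to\R$ is arbitrary.
\end{definition}

Let $m=\lfloor n/3\rfloor$. Take a subsample $S_1$ of size $m$, and let $x_1,\dots,x_{2m}$ be the inputs of a disjoint subsample $S_2$. For a multiset $U$ of inputs, let
\begin{equation}\label{eq:alg}
h_U\in\arg\min_{h\in H}\ \frac1{|U|}\sum_{x\in U}\Phi(h(x))+\frac1m\sum_{(x,y)\in S_1}\psi_y(h_y(x)).
\end{equation}
An approximate minimizer may be used, and its tolerance is then added to the bounds. For $m<s\le2m$, define
\[
f_s(x)=h_{\{x_1,\dots,x_{s-1},x\}}(x).
\]
Thus the test input takes part in the optimization that produces its own prediction.

\begin{theorem}[Excess risk from true-class scores]\label{thm:split}
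Let $\Psi$ be $L$-split, and let $H$ and $P$ be arbitrary.
\begin{enumerate}[(a)]
\item For each $m<s\le2m$,
\[
\E\,\risk_\Psi(f_s)\le\inf_{h\in H}\risk_\Psi(h)+2L\,\bRad_m(H^\circ).
\]
\item Suppose that $\Psi_y(h(x))$ and $\psi_y(h_y(x))$ each stay in an interval of length $B$ as $h,x,y$ vary. Then, with probability at least $1-\delta$,
\[
\frac1m\sum_{s=m+1}^{2m}\risk_\Psi(f_s)\le\inf_{h\in H}\risk_\Psi(h)+2L\,\Rad_{S_1}(H^\circ)+CB\sqrt{\frac{\log(1/\delta)}n}.
\]
If $\Psi_y$ is convex, the same bound holds for the risk of $\frac1m\sum_sf_s$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the state of the art]
Up to a constant, $\Rad_S(H^\circ)$ never exceeds the complexity terms of either approach in \cite{lei}. By Jensen's inequality it is at most $\frac1n\E\sup_h\sum_{i,j}\epsilon_{ij}h_j(x_i)$, the quantity given by vector contraction. By repeating each observed pair $c$ times and using Khintchine's inequality, it is also at most $\sqrt{2c}$ times the worst-case Rademacher complexity on $nc$ pairs $(x_i,j)$.
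\end{remark}

\section{Applications}

\subsection{Classic MC-SVMs}

\begin{example}[Multinomial logistic loss]
The loss $\log\sum_je^{t_j}-t_y$ is $1$-split. If all scores lie in $[-B_0,B_0]$, we may take $B=4B_0$, whatever $c$ is.
\end{example}

\begin{example}[Loss of Lee, Lin and Wahba \cite{llw}]
If $\ell$ is $L$-Lipschitz, then $\sum_{j\ne y}\ell(-t_j)=\sum_j\ell(-t_j)-\ell(-t_y)$ is $L$-split. For the Frobenius ball and $\|x\|_2\le1$, the expected excess risk is therefore at most $2L\Lambda/\sqrt m$. The bound in \cite{lei} is linear in $c$.
\end{example}

\begin{example}[Max-min loss \cite{fathony,nowak}]
Let $\theta(\bt)=\max_{A\neq\emptyset}(\sum_{j\in A}t_j-1)/|A|$. Equivalently, $\theta(\bt)$ is the number for which $\mu(\bt)=((t_j-\theta(\bt))_+)_j$ lies in $\Delta_1$. The convex loss $\Psi^{\rm mm}_y(\bt)=1+\theta(\bt)-t_y$ is $1$-split.
\end{example}

For the logistic and max-min losses and convex $H$, \eqref{eq:alg} is a convex program. Let $\Psi^{\rm cs}_y(\bt)=\max_j(1_{j\ne y}+t_j)-t_y$ be the Crammer--Singer hinge loss \cite{cs}.

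\begin{corollary}[Excess $0$-$1$ risk]\label{cor:01}
Let $f_s$ be computed with $\Psi^{\rm mm}$. Then
\[
\E\,\err_1(\mu\circ f_s)\le\inf_{h\in H}\risk_{\Psi^{\rm mm}}(h)+2\bRad_m(H^\circ)\le\inf_{h\in H}\risk_{\Psi^{\rm cs}}(h)+2\bRad_m(H^\circ).
\]
The infimum of $\risk_{\Psi^{\rm mm}}$ over all measurable functions is the Bayes error. Hence the expected excess $0$-$1$ risk is at most the approximation error of $H$ under $\Psi^{\rm mm}$ plus $2\bRad_m(H^\circ)$.
\end{corollary}

\subsection{$\ell_p$-norm and Schatten-$p$ Norm MC-SVMs}

For linear classes, duality gives
\begin{equation}\label{eq:dual}
\Rad_S(H_\tau^\circ)=\frac\Lambda n\,\E_\epsilon\,\tau_*\Big(\sum_i\epsilon_ix_ie_{y_i}^\top\Big).
\end{equation}
Put $T_j=\sum_{i:y_i=j}\|x_i\|_2^2$. The Khintchine--Kahane inequality and Lemma~\ref{lem:tools}(c) give, respectively,
\[
\Rad_S(H^\circ_\tau)\le\frac\Lambda n\cdot
\begin{cases}
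\sqrt q\,\big(\sum_jT_j^{q/2}\big)^{1/q},&\tau=\|\cdot\|_{2,p},\ p>1,\\[2pt]
\big(2\log(c+d)\max\{\|\sum_ix_ix_i^\top\|_{S_\infty},\max_jT_j\}\big)^{1/2},&\tau=\|\cdot\|_{S_1}.
\end{cases}
\]
So our bounds adapt to the observed label frequencies. To find the exact rate in $c$, let $\mathcal P$ be the family of distributions on $\R^d\times\{1,\dots,c\}$ with
\[
\|x\|_2\le1,\qquad P(y=j)=1/c\ \text{ for all }j,\qquad\E\,xx^\top\preceq I/c .
\]
The last condition holds, for example, for isotropic inputs with $d\ge c$. Define
\[
\mathcal M_n=\inf_{\hat f}\sup_{P\in\mathcal P}\Big[\E\,\err_1(\hat f)-\inf_{h\in H_\tau}\risk_{\Psi^{\rm mm}}(h)\Big],\qquad
\omega_n=\frac{\Lambda\,c^{1/2-1/p}}{\sqrt n},
\]
where the first infimum is over all learners.

\begin{theorem}[Minimax rates]\label{thm:minimax}
Let $\tau$ be $\|\cdot\|_{2,p}$ or $\|\cdot\|_{S_p}$, with $1\le p\le\infty$.
\begin{enumerate}[(a)]
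\item If $p>1$ and $n\ge3c$, then $\bRad_{\lfloor n/3\rfloor}(H_\tau^\circ)\le C_p\omega_n$ on $\mathcal P$, and $\mathcal M_n\le2C_p\omega_n$. Here $C_p$ depends only on $p$.
\item If $p=1$ and $n\ge c\log(c+d)$, then $\mathcal M_n\le4\omega_n\sqrt{\log(c+d)}$.
\item If $c$ is even, $\Lambda\ge c^{1/p}$ and $\min\{n,d\}\ge\Lambda^2c^{1-2/p}$, then $\mathcal M_n\ge\omega_n/23$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the state of the art]
The corresponding bound in \cite{lei} is of order $\Lambda c^{1/2-1/\max(2,p)}\log^{3/2}(nc)/\sqrt n$. For $p<2$ we gain a factor $c^{1/p-1/2}$, and for $p\ge2$ we remove the logarithms.
\end{remark}

\subsection{Trace-norm and Top-$k$ MC-SVMs}

For the trace norm, no optimization at test time is needed. Call a convex loss \emph{regular} if, for all $y$ and $\bt$, the function $\Psi_y$ has a subgradient $u$ at $\bt$ with
\[
u_j\ge0\ \ (j\ne y),\qquad\textstyle\sum_{j\ne y}u_j\le1,\qquad|u_y|\le1.
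\]
The logistic, max-min, Crammer--Singer and top-$k$ hinge \cite{lapin} losses are regular, because their subgradients have the form $\pi-e_y$ with $\pi\in\Delta_1$.

\begin{theorem}[One-pass affine learner]\label{thm:affine}
Let $\Psi$ be regular and $\tau=\|\cdot\|_{S_1}$. Suppose that $\|x\|_2\le1$, $\E\,xx^\top\preceq\sigma I$, $\max_jP(y=j)\le\sigma$ and $n\ge\log(c+d)/(2\sigma)$. There is a one-pass algorithm, using one subgradient and one matrix exponential per example, that returns $\hat f(x)=W^\top x+\beta$ with
\[
\E\,\risk_\Psi(\hat f)\le\inf_{h\in H_\tau}\risk_\Psi(h)+4\Lambda\sqrt{\frac{\sigma\log(c+d)}n}.
\]
\end{theorem}

A comparator $W$ of rank $r$ has $\|W\|_{S_1}\le\sqrt r\,\|W\|_{S_2}$. Compared with the Frobenius bound $\|W\|_{S_2}/\sqrt n$, the required sample size therefore falls by a factor $1/(r\sigma)$, up to a logarithm. On $\mathcal P$ this factor is $c/r$. This quantifies the benefit of shared structure without any model for the labels.

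\subsection{Comparison with Empirical Risk Minimization}

Say that $W$ \emph{separates} $(x,y)$ if $\langle w_y-w_j,x\rangle\ge1$ for all $j\ne y$. The hard-margin MC-SVM minimizes $\tau(W)$ among the matrices that separate the sample.

\begin{theorem}[The MC-SVM is polynomially suboptimal]\label{thm:erm}
Let $1\le p<2$, let $\tau$ be $\|\cdot\|_{2,p}$ or $\|\cdot\|_{S_p}$, let $c$ be odd, and let $c\le n\le c^{2/p}/200$. For a suitable $d\le 11n$ there is $P\in\mathcal P$ such that:
\begin{enumerate}[(a)]
\item some $W$ with $\tau(W)\le\Lambda=27c^{1/p}$ separates $P$ almost surely;
\item with probability at least $1-1/e$, every solution of the hard-margin MC-SVM has error at least $1/5$.
\end{enumerate}
\end{theorem}

Here $\omega_n=27\sqrt{c/n}$. Our learners thus reach any fixed error with $O(c)$ examples, up to a logarithm at $p=1$. The solutions in (b) minimize the empirical hinge risk over $H_\tau$. So the sample size $\Lambda^2$ required by \cite{lei} is of the right order for ERM, even on $\mathcal P$.

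For general norms, no affine classifier can replace our learners.

\begin{proposition}[Improper learning is necessary]\label{prop:improper}
Let $c=2$ and $\Lambda=1$. For every $n$ there are a norm $\tau$ and a family of distributions, each separated by a member of $H_\tau$, with $\bRad_m(H^\circ_\tau)\le3/\sqrt m$ for all $m\le n$. Every learner that outputs an affine classifier from $n$ examples has expected error at least $1/8$ on some member of the family.
\end{proposition}

\section{Proofs}

\subsection{From Batch Prediction to Learning}

A \emph{batch rule} maps inputs $(x_1,\dots,x_s)$ to predictions $(a_1,\dots,a_s)$, in such a way that permuting the inputs permutes the predictions. Let $z_1,\dots,z_{2m}$ be i.i.d., and let $\ell(a,z)$ be a loss. For $m<s\le2m$, let $f_s(x)$ be the last prediction of the rule on $(x_1,\dots,x_{s-1},x)$. Put
\[
Q_s=\E_z\,\ell(f_s(x),z),\qquad M_s=\frac1s\sum_{i\le s}\ell(a_i,z_i),
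\]
where $(a_i)$ is the output on $(x_1,\dots,x_s)$. Sums over $s$ run from $m+1$ to $2m$. The next lemma follows \cite{acsz}.

\begin{lemma}\label{lem:convert}
\begin{enumerate}[(a)]
\item $\E Q_s=\E M_s$.
\item If $\ell\in[0,1]$, then $\sum_sQ_s\le4\sum_sM_s+4\log(1/\delta)$ with probability at least $1-2\delta$.
\item If $\ell$ stays in an interval of length $B$, then $\sum_sQ_s\le\sum_sM_s+B\sqrt{2m\log(1/\delta)}$ with probability at least $1-2\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell_s=\ell(f_s(x_s),z_s)$. Then $\E[\ell_s\mid z_1,\dots,z_{s-1}]=Q_s$. Let $\mathcal G_s$ be generated by the multiset $\{z_1,\dots,z_s\}$ and by $z_{s+1},\dots,z_{2m}$. Then $\mathcal G_s\subset\mathcal G_{s-1}$, the variable $\ell_s$ is $\mathcal G_{s-1}$-measurable, and exchangeability gives $\E[\ell_s\mid\mathcal G_s]=M_s$. This proves (a). It also shows that $Q_s-\ell_s$ are martingale differences in increasing $s$, and $\ell_s-M_s$ are martingale differences in decreasing $s$. Two applications of the Azuma--Hoeffding inequality give (c).

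For $\xi\in[0,1]$ we have $\E e^{-\xi}\le e^{-\E\xi/2}$ and $\E e^{\xi}\le e^{2\E\xi}$. Apply these conditionally along the two filtrations and use Markov's inequality. Each of
\[
\sum_sQ_s\le2\sum_s\ell_s+2\log(1/\delta),\qquad\sum_s\ell_s\le2\sum_sM_s+\log(1/\delta)
\]
then holds with probability at least $1-\delta$. This gives (b).
\end{proof}

\subsection{Proof of Bounds by Covering Numbers}

\begin{proof}[Proof of Lemma~\ref{lem:structural} for $k=1$]
A \emph{certificate} is a pair $(g,I)$, with $g\in V$ and $I\subset\{1,\dots,s\}$, that meets two conditions.
\begin{enumerate}[(i)]
\item For each $i\in I$ there is a label $j(i)$, necessarily unique, with $\rho^1_g(x_i,j(i))>\gamma$.
\item For every $g'\in V$, at most $b$ indices $i\in I$ have $g_{j(i)}(x_i)-g'_{j(i)}(x_i)>\gamma/2$.
\end{enumerate}
Neither condition refers to the true labels, and $(g,\emptyset)$ is always a certificate. If $V$ is $b$-coherent, then $(h,A)$ is a certificate and its labels are the true ones.

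We claim that two certificates $(g,I)$ and $(g',I')$ give different labels at no more than $2b$ indices of $I\cap I'$. Suppose they give $j\ne j'$ at $i$. Adding the two margin inequalities yields
\[
\big(g_j(x_i)-g'_j(x_i)\big)+\big(g'_{j'}(x_i)-g_{j'}(x_i)\big)>2\gamma .
\]
One of the two brackets exceeds $\gamma/2$. By (ii), each does so at no more than $b$ indices, which proves the claim.

Now select a certificate with $|I|$ largest, and let $u=s-|I|$. As long as some certificate contains more than $\sqrt{bu}$ indices not covered by those already selected, select it too. This adds at most $\sqrt{u/b}$ certificates. At each $i$, predict the label of the first selected certificate that covers $i$. Predict arbitrarily if there is none.

Since $(h,A)$ is a certificate, $u\le s-|A|$, and at most $\sqrt{bu}$ indices of $A$ remain uncovered. By the claim, each selected certificate errs on at most $2b$ indices of $A$. The number of errors on $A$ is thus at most
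\[
2b\big(1+\sqrt{u/b}\big)+\sqrt{bu}=2b+3\sqrt{bu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structural} for $k\ge2$]
For $g\in V$, let $\nu_i(g)=\lceil2g(x_i)_{[k+1]}/\gamma\rceil$. As $H$ is pointwise bounded, the vector $(\nu_i(g))_{i\le s}$ takes finitely many values. Let $V_0\subset V$ contain one representative of each value, and put $J=\lceil\sqrt{s/b}\,\rceil$.

We use the game behind stable lotteries \cite{cheng}. One player chooses a committee $(g^1,\dots,g^J)\in V_0^J$, the other chooses $h\in V_0$, and the first player pays
\[
\#\{i:\nu_i(h)<\min_l\nu_i(g^l)\}.
\]
Against a mixed strategy for $h$, the first player can draw the $g^l$ independently from that same strategy. Among $J+1$ i.i.d.\ numbers, a given one is strictly smallest with probability at most $1/(J+1)$. By the minimax theorem, there is a distribution over committees whose expected payment is at most $s/(J+1)$ for every $h\in V_0$, and hence for every $h\in V$.

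Draw a committee from this distribution. At $x_i$, take a member $g$ with the smallest $\nu_i$ and list its $k$ highest-scoring labels. Let $\mu^i$ be the expected indicator vector of this list.

Fix $h\in V$ and $i\in A$. Suppose that $\nu_i(g)\le\nu_i(h)$ and that all members are within $\gamma/2$ of $h$ at $z_i$. Then
\[
g_{y_i}(x_i)\ge h_{y_i}(x_i)-\gamma/2>h(x_i)_{[k+1]}+\gamma/2>g(x_i)_{[k+1]},
\]
so $y_i$ is on the list. The first supposition fails at no more than $s/(J+1)$ indices in expectation. By coherence, the second fails at no more than $Jb$ indices. Finally, $s/(J+1)+Jb\le b+2\sqrt{bs}$.
\end{proof}

The guarantee of Lemma~\ref{lem:structural} is linear in $(\mu^i)$. By averaging the construction over all orderings of the inputs, we may therefore assume that it is a batch rule.

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
We prove the bound with failure probability $6\delta$, and the theorem follows by rescaling $\delta$. Put $\varepsilon=\gamma/12$, $\lambda=\log(1/\delta)$ and $m=\lfloor n/4\rfloor$. Take disjoint subsamples $S_1,S_2,S_3$ of sizes $m,2m,m$.

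\textbf{The learner.} For each $r\ge D_{S_1}(H^\circ,\varepsilon)$, fix an $(\varepsilon,r)$-cover of $H^\circ$ on $S_1$, depending only on $S_1$ and $r$. Each vector $v$ of this cover defines a \emph{cell of level $r$}: the set of $h\in H$ such that $h^\circ$ is within $\varepsilon$ of $v$ at all but at most $r$ points of $S_1$. The cells of one level cover $H$. For each nonempty cell $V$ of level $r$, take the batch rule of Lemma~\ref{lem:structural} with
\[
b=b_r=50r+24\lambda.
\]
Form its predictors $f_s$ on the inputs of $S_2$, and let $f_{r,V}=\frac1m\sum_sf_s$. Let $\hat r=D_{S_1\cup S_2}(H^\circ,\varepsilon)$, so that $D_{S_1}\le\hat r\le D_S$. Among the at most $2^{\hat r}$ predictors $f_{\hat r,V}$, output one with the least empirical error on $S_3$.

\textbf{Step 1.} We show that, with probability at least $1-\delta$, every cell of level $\hat r$ is $b_{\hat r}$-coherent on $S_2$.

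Generate $(S_1,S_2)$ by drawing $3m$ points and then permuting them at random. Before permuting, we know $\hat r$ and can fix an $(\varepsilon,\hat r)$-cover $\mathcal U$ on all $3m$ points. For $u,u'\in\mathcal U$, let $F(u,u')=\{i:|u_i-u'_i|>4\varepsilon\}$. For any such set $F$, the Chernoff bound for sampling without replacement gives
\[
\Pr\big(|F\cap S_1|\le|F|/6\big)\le e^{-|F|/24}.
\]
There are at most $4^{\hat r}$ such sets. So, with probability at least $1-\delta$, all of them satisfy
\begin{equation}\label{eq:net}
|F\cap S_1|\le4\hat r\quad\Longrightarrow\quad|F|\le48\hat r+24\lambda .
\end{equation}

Let $h,g$ lie in one cell of level $\hat r$, and let $u,u'\in\mathcal U$ approximate $h^\circ,g^\circ$. On $S_1$, we have $|h^\circ-g^\circ|\le2\varepsilon$ outside $2\hat r$ points, and hence $|u-u'|\le4\varepsilon$ outside $4\hat r$ points. Thus \eqref{eq:net} applies to $F(u,u')$. Outside $F(u,u')$ and the at most $2\hat r$ exceptional points of $u$ and $u'$, we have $|h^\circ-g^\circ|\le6\varepsilon=\gamma/2$. This proves coherence.

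\textbf{Step 2.} We show that one candidate is good. Fix $h^*\in H$ with $L^*:=P(\rho^k_{h^*}\le\gamma)\le L_{k,\gamma}+1/n$. Condition on $S_1$, and for each level $r$ fix a cell $V_r$ that contains $h^*$. Apply Lemma~\ref{lem:convert}(b) to the batch rule of $V_r$, with confidence level $2^{-r}\delta$ and loss
\[
\ell(\mu,z)=(1-\mu_y)\,1\{\rho^k_{h^*}(z)>\gamma\}.
\]
With probability at least $1-2\delta$, for all levels $r$ at once,
\begin{equation}\label{eq:candidate}
\err_k(f_{r,V_r})\le L^*+\frac4m\sum_sM_s^{(r)}+\frac{4(r+\lambda)}m ,
\end{equation}
where $M_s^{(r)}$ is the batch loss at level $r$. In particular, \eqref{eq:candidate} holds at the random level $\hat r$.

Put $\xi=(\hat r+\lambda)/m$ and $b=b_{\hat r}\le50m\xi$. On the event of Step 1, the cell $V_{\hat r}$ is $b$-coherent on every prefix of $S_2$, so Lemma~\ref{lem:structural} bounds each $M_s^{(\hat r)}$. For $k\ge2$ it gives $M_s^{(\hat r)}\le C(\xi+\sqrt\xi)$. For $k=1$ it gives $M_s^{(\hat r)}\le(2b+3\sqrt{bN})/m$, where $N$ counts the points of $S_2$ with $\rho^1_{h^*}\le\gamma$. By the Chernoff bound, $N\le4mL^*+\lambda$ with probability at least $1-\delta$. Hence the error $e^*$ of $f_{\hat r,V_{\hat r}}$ satisfies
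\begin{equation}\label{eq:estar}
e^*\le L^*+C\sqrt{L^*\xi}+C\xi\quad(k=1),\qquad e^*\le L^*+C\sqrt\xi+C\xi\quad(k\ge2).
\end{equation}

\textbf{Step 3.} The candidates are independent of $S_3$. By Bernstein's inequality and a union bound, with probability at least $1-2\delta$, the empirical error of each candidate $f$ is within $\sqrt{2\xi\,\err_k(f)}+\xi$ of $\err_k(f)$. It follows that $\err_k(\hat f)\le e^*+C\sqrt{e^*\xi}+C\xi$. We may assume $\xi\le1$, since otherwise the theorem is trivial. Inserting \eqref{eq:estar}, and using $1/n\le\xi\le C\kappa/n$, gives the stated bound. The last assertion follows from Proposition~\ref{prop:entropy}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
The first bound is immediate. For the second, put $a=n\Rad_S(G)$ and $T=\{(g(z_i))_i:g\in G\}$. Write $T\subset T_1+T_2$ as in Lemma~\ref{lem:tools}(a). A vector of $T_1$ has at most $Ca/\varepsilon$ coordinates larger than $\varepsilon/2$ in modulus. By Lemma~\ref{lem:tools}(b), $T_2$ is covered by at most $\exp(Ca^2/(\varepsilon^2r))$ Euclidean balls of radius $\varepsilon\sqrt{r/8}$. A vector of at most that length has at most $r/2$ coordinates larger than $\varepsilon/2$ in modulus. So the centers form an $(\varepsilon,r)$-cover as soon as $r\ge C'a/\varepsilon$, for a large enough universal $C'$.
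\end{proof}

\subsection{Proof of Bounds by Rademacher Complexities}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
The map $(x_i)_{i\le s}\mapsto(h_U(x_i))_{i\le s}$, with $U=\{x_1,\dots,x_s\}$, is a batch rule. Write $g_h(z)=\psi_y(h_y(x))$, $\Psi_h(z)=\Psi_y(h(x))$ and $G=\{g_h:h\in H\}$. Let $P'$ be the empirical measure of $S_1$, and $P_s$ that of the first $s$ points of $S_2$. For any $h^*\in H$, the definition \eqref{eq:alg} gives
\begin{align*}
M_s&=\big[P_s(\Phi\circ h_U)+P'g_{h_U}\big]+(P_s-P')g_{h_U}\\
&\le P_s\Psi_{h^*}+(P'-P_s)g_{h^*}+\sup_{g\in G}(P_s-P')g=:Z_s .
\end{align*}
The measure $P_s$ is the average of the empirical measures of its $m$-point subsamples. By Jensen's inequality and symmetrization,
\[
\E Z_s\le\risk_\Psi(h^*)+\E\sup_{g\in G}(P_m-P')g\le\risk_\Psi(h^*)+2\bRad_m(G).
\]
The scalar contraction inequality gives $\Rad_{S_1}(G)\le L\Rad_{S_1}(H^\circ)$. Part (a) now follows from Lemma~\ref{lem:convert}(a), applied conditionally on $S_1$.

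For (b), choose $h^*$ with risk within $B/\sqrt n$ of the infimum. Changing one example changes $\frac1m\sum_sZ_s$ by at most $3B/m$, and $\Rad_{S_1}(G)$ by at most $B/m$. Apply McDiarmid's inequality to both quantities, and then Lemma~\ref{lem:convert}(c). The last assertion is Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:01}]
Since $\mu_y(\bt)\ge t_y-\theta(\bt)$, we have $1-\mu_y(\bt)\le\Psi^{\rm mm}_y(\bt)$. Let $a=\max_j(1_{j\ne y}+t_j)$. Every nonempty $A$ has $\sum_{j\in A}t_j\le|A|(a-1)+1$. Hence $\theta(\bt)\le a-1$, which means $\Psi^{\rm mm}_y\le\Psi^{\rm cs}_y$. Now apply Theorem~\ref{thm:split}(a). The first inequality also shows that $\risk_{\Psi^{\rm mm}}$ is at least the Bayes error. Equality is attained, because $\Psi^{\rm mm}_y(e_j)=1_{j\ne y}$.
\end{proof}

\subsection{Proofs on Applications}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
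Let $N=c+d$ and $\eta=\sqrt{\log N/(4\sigma n)}$, so that $\eta\le1/\sqrt2$. At step $i$, form
\[
\Gamma_i=\frac{\exp(-\eta\sum_{l<i}X_l)}{\tr\exp(-\eta\sum_{l<i}X_l)}
=\begin{pmatrix}\Gamma_i^{11}&\Gamma_i^{12}\\\Gamma_i^{21}&\Gamma_i^{22}\end{pmatrix},
\qquad
X_l=\begin{pmatrix}0&x_lu_l^\top\\u_lx_l^\top&0\end{pmatrix},
\]
with diagonal blocks of sizes $d$ and $c$. Let $a_i\in\R^c$ be the diagonal of $\Gamma_i^{22}$, and set
\[
f_i(x)=W_i^\top x+\beta_i,\qquad W_i=2\Lambda\Gamma_i^{12},\qquad\beta_i=-2\eta\Lambda a_i .
\]
Let $u_i$ be a subgradient of $\Psi_{y_i}$ at $f_i(x_i)$ as in the definition of regularity. Output $\hat f=\frac1n\sum_if_i$.

We have $\|u_i\|_1\le2$ and $\|u_i\|_2^2\le2$, so $\eta\|X_i\|_{S_\infty}\le1$. Use the Golden--Thompson inequality and $e^{-v}\le1-v+v^2$ for $|v|\le1$. They show that step $i$ multiplies the normalizing trace by at most $\exp(-\eta\,\tr\,\Gamma_iX_i+\eta^2\tr\,\Gamma_iX_i^2)$. Therefore
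\[
\sum_i\tr\,\Gamma_iX_i\le\lambda_{\min}\Big(\sum_iX_i\Big)+\frac{\log N}\eta+\eta\sum_i\tr\,\Gamma_iX_i^2 .
\]
Here $\Lambda\,\tr\,\Gamma_iX_i=\langle W_i,x_iu_i^\top\rangle$ and $\lambda_{\min}(\sum_iX_i)=-\|\sum_ix_iu_i^\top\|_{S_\infty}$. By convexity, every $W$ with $\|W\|_{S_1}\le\Lambda$ satisfies
\begin{equation}\label{eq:regret}
\sum_i\big[\Psi_{y_i}(f_i(x_i))-\Psi_{y_i}(W^\top x_i)\big]
\le\frac{\Lambda\log N}\eta+\eta\Lambda\sum_i\big[\tr\,\Gamma_iX_i^2-2\langle a_i,u_i\rangle\big].
\end{equation}

The matrix $X_i^2$ is block diagonal, with blocks $\|u_i\|_2^2x_ix_i^\top$ and $\|x_i\|_2^2u_iu_i^\top$. By Cauchy--Schwarz, $u_iu_i^\top\preceq2\,\diag(|u_i|)$. Only the $y_i$-th entry of $u_i$ can be negative, so
\[
\tr\,\Gamma_iX_i^2-2\langle a_i,u_i\rangle\le2x_i^\top\Gamma_i^{11}x_i+4a_{i,y_i}.
\]
The intercept has thus cancelled all terms that belong to wrong classes. Given the past, the right side has mean at most $2\sigma\,\tr\,\Gamma_i^{11}+4\sigma\,\tr\,\Gamma_i^{22}\le4\sigma$. Take expectations in \eqref{eq:regret}, divide by $n$, and apply Jensen's inequality.
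\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
(a) Let $m=\lfloor n/3\rfloor\ge c$. For $p\ge2$, both balls lie in the Frobenius ball of radius $\Lambda c^{1/2-1/p}$, so \eqref{eq:dual} gives $\bRad_m(H^\circ_\tau)\le\Lambda c^{1/2-1/p}/\sqrt m$.

For $1<p<2$ it suffices to treat the Schatten ball, which is the larger one. Let $X_i=\epsilon_ix_ie_{y_i}^\top$. Each of the matrices $\E X_iX_i^\top$ and $\E X_i^\top X_i$ has trace at most $1$ and eigenvalues at most $1/c$. Its square root therefore has $S_q$-norm at most $c^{1/q-1/2}=c^{1/2-1/p}$. Also $\|X_i\|_{S_q}\le1$, and $m^{1/q}\le\sqrt m\,c^{1/q-1/2}$ because $m\ge c$. Lemma~\ref{lem:tools}(d) and \eqref{eq:dual} give the bound on $\bRad_m$. Corollary~\ref{cor:01} then bounds $\mathcal M_n$.

(b) Apply Theorem~\ref{thm:affine} to $\Psi^{\rm mm}$ with $\sigma=1/c$, and predict with $\mu\circ\hat f$.

(c) Let $a=\lfloor\Lambda^2c^{-2/p}\rfloor\ge1$ and $N=ac$. Then $\frac12\Lambda^2c^{1-2/p}\le N\le\min\{n,d\}$. Put $\alpha=\frac14\sqrt{N/n}$, and let $x$ be uniform on $N$ orthonormal vectors. Group these vectors into $N/2$ blocks of two. Group the classes into $c/2$ pairs, and assign $a$ blocks to each pair. For each block, one bit selects a bijection between its two vectors and its two classes. The label is the class given by this bijection with probability $(1+\alpha)/2$, and is the other class of the pair otherwise. All these distributions lie in $\mathcal P$.

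Let $w_j$ be the sum of the $a$ vectors whose Bayes label is $j$. The columns $w_j$ are orthogonal, so $\tau(W)=c^{1/p}\sqrt a\le\Lambda$. The vector $W^\top x$ is the indicator of the Bayes label, so the max-min risk of $W$ is the Bayes error.

Flipping one bit changes the law of the sample by a Kullback--Leibler divergence of
\[
n\cdot\frac2N\cdot\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{8n\alpha^2}N=\frac12 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. So, with uniformly random bits, any learner misses the Bayes label at any given input with probability at least $1/4$. Each miss costs at least $\alpha$ in conditional error. Hence $\mathcal M_n\ge\alpha/4\ge\omega_n/(16\sqrt2)\ge\omega_n/23$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Name the classes $0,\pm1,\dots,\pm K$, where $c=2K+1$. Take orthonormal vectors $u$, $v_1,\dots,v_K$ and $g_1,\dots,g_{10n}$, and put $v_{-j}=-v_j$. Let $y$ be uniform, let $I$ be uniform on $\{1,\dots,10n\}$ and independent of $y$, and set
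\[
\tilde x=\frac u{4\sqrt c}\quad\text{if }y=0,\qquad\tilde x=v_y+g_I+\frac u{\sqrt c}\quad\text{if }y\ne0 .
\]
Then $\|\tilde x\|_2^2\le3$ and $\E\,\tilde x\tilde x^\top$ has eigenvalues at most $6/c$. So $x=\tilde x/3$ defines a member of $\mathcal P$. We work with $\tilde x$, which rescales all weight matrices by a factor of $3$.

The matrix with $w_0=4\sqrt c\,u$ and $w_y=5v_y$ for $y\neq0$ separates the distribution. Its norm is at most $5c^{1/p}+4\sqrt c\le9c^{1/p}$. This proves (a).

Let $\mathcal I$ be the set of indices $I$ seen in the sample. The matrix with $w_0=4\sqrt c\,u-4\sum_{i\in\mathcal I}g_i$ and $w_y=v_y$ for $y\ne0$ separates the sample. So every solution $W$ of the MC-SVM has
\begin{equation}\label{eq:small}
\|W\|_{S_p}\le\tau(W)\le c^{1/p}+4\sqrt{c+n}\le1.4\,c^{1/p}.
\end{equation}
Moreover, $W^\top g_i=0$ for $i\notin\mathcal I$. Otherwise, projecting out $g_i$ would preserve the constraints and strictly reduce $\tau(W)$.

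With probability at least $1-e^{-n/c}\ge1-1/e$, class $0$ occurs in the sample. Then $\langle w_0-w_y,u/\sqrt c\rangle\ge4$ for all $y\ne0$. Call a class $y\ne0$ \emph{safe} if $\langle w_y-w_0,v_y\rangle\ge4$. If $y$ is not safe, class $0$ strictly outscores it at every point of class $y$ with $I\notin\mathcal I$.

Let $J$ be the set of $j\in\{1,\dots,K\}$ such that both $j$ and $-j$ are safe. Adding the two inequalities gives $\langle w_j-w_{-j},v_j\rangle\ge8$ for $j\in J$. The matrix $\sum_{j\in J}v_j(e_j-e_{-j})^\top$ has $|J|$ nonzero singular values, all equal to $\sqrt2$. By duality, $\|W\|_{S_p}\ge4\sqrt2\,|J|^{1/p}$. With \eqref{eq:small}, this gives $|J|\le c/4$. So at least $K-c/4=(c-2)/4$ classes are not safe. The hypotheses force $c\ge200$, and the error is at least $\frac{c-2}{4c}\cdot\frac9{10}\ge\frac15$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:improper}]
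Let $g_0,\dots,g_{2n}$ be an orthonormal basis, and let $\zeta\in\{\pm1\}^{2n}$. With probability $1/2$, let $(x,y)=(g_0,1)$. Otherwise let $(x,y)=(g_0+\zeta_Ig_I,2)$, with $I$ uniform on $\{1,\dots,2n\}$. Define
\[
\tau(W)=\max\Big\{|\langle w_1,g_0\rangle|,\ |\langle w_2,g_0\rangle|,\ \tfrac12\max_{i\ge1}|\langle w_1,g_i\rangle|,\ \sqrt n\max_{i\ge1}|\langle w_2,g_i\rangle|\Big\}.
\]
The choice $w_1=g_0-2\sum_i\zeta_ig_i$, $w_2=0$ has norm $1$ and separates the distribution. The coordinates $\langle w_1,g_i\rangle$ with $i\ge1$ never enter a true-class score. Hence $\bRad_m(H_\tau^\circ)\le2/\sqrt m+1/\sqrt n\le3/\sqrt m$.

The set on which an affine classifier with a fixed tie-breaking rule predicts class $2$ is convex. If it contains $g_0$, the error is at least $1/2$. If not, it misses one of $g_0\pm g_i$ for every $i$. Take $\zeta$ uniformly at random. At least half of the indices are unseen, and their signs are independent of the classifier. So the expected error is at least $\frac12\cdot\frac12\cdot\frac12$.
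\end{proof}

\section{Conclusion}

A multi-class problem can be learned at the complexity of its true-class scores. The wrong-class scores matter for uniform convergence and for ERM, but a learner can evaluate them at the test input without having to estimate them. For $\ell_{2,p}$ and Schatten-$p$ balls, this gives the minimax dependency on the number of classes for balanced, well-spread data.

Three questions remain open. We do not know whether the excess error over $L_{1,\gamma}$ can be made linear in $\Rad_S(H^\circ)/\gamma$ when $L_{1,\gamma}$ is large. We do not know whether the faster rate for $k=1$ in Theorem~\ref{thm:margin} extends to $k\ge2$. Finally, it would be useful to know for which norms an affine classifier suffices, as it does for the trace norm.

\appendix
\section{Inequalities from the Literature}

\begin{lemma}\label{lem:tools}
For $T\subset\R^n$, let $b(T)=\E\sup_{t\in T}\sum_i\epsilon_it_i$, and let $g(T)$ be the same quantity with standard Gaussian variables in place of signs.
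\begin{enumerate}[(a)]
\item (Bednorz--Lata\l a \cite{bl}) If $b(T)<\infty$, then $T\subset T_1+T_2$ for some sets with $\sup_{t\in T_1}\|t\|_1\le Cb(T)$ and $g(T_2)\le Cb(T)$.
\item (Sudakov; see \cite{lt}) For $u>0$, the set $T$ is covered by at most $\exp(Cg(T)^2/u^2)$ Euclidean balls of radius $u$.
\item (Matrix Rademacher series \cite{tropp}) Fixed $d\times c$ matrices $A_i$ satisfy
\[
\E\Big\|\sum_i\epsilon_iA_i\Big\|_{S_\infty}\le\Big(2\log(c+d)\max\Big\{\Big\|\sum_iA_iA_i^\top\Big\|_{S_\infty},\Big\|\sum_iA_i^\top A_i\Big\|_{S_\infty}\Big\}\Big)^{1/2}.
\]
\item (Noncommutative Rosenthal inequality \cite{jx}) For $2\le q<\infty$ and independent centered random matrices $X_i$, the quantity $(\E\|\sum_iX_i\|_{S_q}^q)^{1/q}$ is at most
\[
C_q\max\Big\{\Big(\sum_i\E\|X_i\|_{S_q}^q\Big)^{1/q},\ \Big\|\Big(\sum_i\E X_iX_i^\top\Big)^{1/2}\Big\|_{S_q},\ \Big\|\Big(\sum_i\E X_i^\top X_i\Big)^{1/2}\Big\|_{S_q}\Big\},
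\]
where $C_q$ depends only on $q$.
\end{enumerate}
\end{lemma}

\end{document}
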